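# Shift Bribery over Social Networks with Many Candidates: Approximation Schemes and Treewidth Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In shift bribery over a social network, a voter who is paid to raise the preferred candidate also passes that shift on to her neighbors. Hota, Bandopadhyay and Dey solved this problem in time $4^{\mathrm{tw}}n^{O(1)}$ on networks of treewidth $\mathrm{tw}$, for two candidates, identity costs and unit weights. They asked for approximation algorithms under richer voting rules.

We give a polynomial-time approximation scheme on every class of networks that excludes a fixed minor, including planar networks and networks of bounded treewidth. It works for every positional scoring rule, any number $m$ of candidates, arbitrary costs and arbitrary nonnegative weights. The exact problem is NP-hard, and W[2]-hard in the budget, already for plurality on star forests. For unit weights and linear costs, we obtain a scheme that is fixed-parameter tractable in the treewidth for each fixed accuracy.

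For the majority rule we give an exact algorithm whose running time is $\binom{m+1}{2}^{\mathrm{tw}}$ times a polynomial in the input length and the budget. For every fixed $m\ge2$, this base is optimal under the Primal Pathwidth SETH.

## 1 Introduction

An election turns individual rankings into a common decision, and a campaign tries to change that decision at low cost. Shift bribery [11] is a standard model of campaigning. Each voter charges a price for moving a designated candidate up her ranking, and the campaign manager seeks the cheapest way to win.

Voters also talk to one another. Hota, Bandopadhyay and Dey [16] therefore placed them on a weighted network, where a shift bought from one voter reaches her out-neighbors as well. They showed that the resulting problem, Shift Bribery over Social Network, contains Dominating Set. Their main algorithmic result [16, Theorem 4.1] solves it in time $4^{\mathrm{tw}}n^{O(1)}$ for two candidates, identity costs and unit weights.

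With more candidates, two new difficulties appear. A voter may change her top choice only when several neighbors are bribed together. Moreover, the briber must overtake $m-1$ rivals at once, and a dynamic program cannot afford to remember all their scores. This paper addresses both difficulties. In doing so it gives answers, for the network classes below, to the closing question of [16] on approximation algorithms and parameterized approximation schemes.

### 1.1 Contributions

We write $n$ for the number of voters, $b$ for the budget and $N$ for the input length.

1. **Approximation Schemes for All Scoring Rules.** Our main result is a $(1+\varepsilon)$-approximation in time $(n\,m^{\mathrm{tw}+1})^{O(1/\varepsilon)}N^{O(1)}$, for arbitrary scoring vectors, costs and weights (Theorem 3.2). It yields a polynomial-time approximation scheme (PTAS) on every proper minor-closed class (Theorem 3.3). For unit weights it extends to networks given with a clique-width expression of bounded width (Theorem 3.4).

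2. **Parameterized Algorithms.** We solve the problem exactly in time $\binom{m+1}{2}^{\mathrm{tw}}(N+b)^{O(1)}$ for the majority rule, with arbitrary costs and weights. For fixed $m$, the same holds for every anonymous, efficient, monotone rule (Theorem 4.1). In the setting of [16, Theorem 4.1], this is $3^{\mathrm{tw}}n^{O(1)}$. For unit weights and linear costs, we also remove the treewidth from the exponent of $m$ in the approximation scheme (Theorem 4.2).

3. **Hardness.** Three lower bounds show why the results take this form. They are listed in Table 1.

**Table 1.** Summary of results. The number of candidates is unrestricted unless stated.

| Rule | Network | Costs, weights | Result |
|---|---|---|---|
| $m=2$ | treewidth | identity, unit | exact, $4^{\mathrm{tw}}n^{O(1)}$ [16] |
| scoring | treewidth | arbitrary | $1+\varepsilon$ in $(nm^{\mathrm{tw}+1})^{O(1/\varepsilon)}N^{O(1)}$ (Thm. 3.2) |
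| scoring, majority | excluded minor | arbitrary | PTAS (Thm. 3.3) |
| majority | treewidth | arbitrary | exact, $\binom{m+1}{2}^{\mathrm{tw}}(N+b)^{O(1)}$ (Thm. 4.1) |
| scoring | treewidth | linear, unit | $1+\varepsilon$ in $f(\mathrm{tw},\varepsilon)n^{O(1/\varepsilon)}N^{O(1)}$ (Thm. 4.2) |
| majority | treewidth | linear, unit | $1+\varepsilon$ in $f(\mathrm{tw},\varepsilon)N^{O(1)}$ (Thm. 4.2) |
| plurality | star forest | identity, unit | NP-hard, W[2]-hard in $b$ (Thm. 3.1) |
| majority | directed | identity, unit | W[1]-hard in pathwidth (Thm. 4.3) |
| majority, fixed $m$ | directed | linear, unit | base $\binom{m+1}{2}$ is optimal under pw-SETH (Thm. 4.4) |

### 1.2 Related Work

Without a network, Elkind, Faliszewski and Slinko [11] gave a 2-approximation for Borda, and Elkind and Faliszewski [10] extended it to all scoring rules. Faliszewski, Manurangsi and Sornat [12] obtained a PTAS by linear programming. Their theorem is the closest predecessor of ours and corresponds to a network without arcs. From these papers we take the observation that additional points for the preferred candidate make up for points that a rival failed to lose. In their setting, the choices at each voter form a short chain. In ours, a piece of the network offers exponentially many incomparable choices. We handle these with a new rounding lemma (Lemma 3.2), which builds on the method of Beck and Fiala [3]; see also its multicolor form [8].

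Election control has also been studied under other models of influence [6, 15, 25]. We know of no earlier approximation scheme for scoring rules in the model of [16].

We pass from treewidth to excluded minors using Dvořák's overlays [9], which generalize Baker's technique [2]. Rounding the tables of a dynamic program to a geometric grid is a technique of Lampis [19]. Chu and Lin [5] gave related parameterized approximations for Vector Dominating Set.

For two candidates, the problem is a variant of partial domination. The base 3 is known for Dominating Set [24], and Greilhuber and Marx [13] give tight bounds for partial domination problems. The new content of Theorems 4.1 and 4.4 is therefore the base for $m\ge3$. None of our lower bounds uses ETH or SETH, whose refutation was recently announced. See [21] for the status of the hypotheses that we do use.

## 2 Preliminaries and Problem Definitions

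There are $m\ge2$ candidates, one of whom is the preferred candidate $c$, and a set $V$ of $n$ voters with linear preference orders. The *threshold* $\tau_v$ of a voter $v$ is the number of candidates she ranks above $c$.

A *scoring rule* is given in the input by integers $\alpha_1\ge\dots\ge\alpha_m$. Position $j$ in a vote earns $\alpha_j$ points, and ties are broken by a fixed order. *Plurality* is the vector $(1,0,\dots,0)$. Under the *majority rule*, $c$ wins if more than half of the voters rank her first. A rule is *anonymous* if it ignores the voters' identities, *efficient* if winners can be computed in polynomial time, and *monotone* if a winner still wins after moving up in a vote.

The network is a loopless digraph $G=(V,A)$ with nonnegative rational weights $w$. An undirected edge stands for two opposite arcs. A *shift vector* is a vector $s\in\{0,\dots,m-1\}^V$. Following [16], it gives voter $v$ the *effective shift*
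$$s'_v=s_v+\sum_{(u,v)\in A}\lfloor s_u\,w(u,v)\rfloor ,$$
and $c$ moves up $\min\{s'_v,\tau_v\}$ positions in her vote. The vector is *successful* if $c$ then wins.

The cost of $s$ is $\sum_v\pi_v(s_v)$, where each $\pi_v$ takes nonnegative integer values and $\pi_v(0)=0$. Costs are *linear* if $\pi_v(x)=\beta_vx$, and *identity* costs if moreover every $\beta_v=1$.

**Problem Definition 2.1 (Shift Bribery over Social Network [16]).** Given these data and an integer budget $b$, decide whether some successful shift vector costs at most $b$.

All numbers are written in binary. Let $\mathrm{OPT}$ be the least cost of a successful vector. A $(1+\varepsilon)$-approximation, for $0<\varepsilon\le1$, is a successful vector of cost at most $(1+\varepsilon)\mathrm{OPT}$. When approximating, we assume that a successful vector exists. This can be tested by giving every voter the shift $m-1$.

Treewidth and minors refer to the underlying undirected graph, and $\mathrm{tw}$ is the width of a supplied tree decomposition. For graphs of bounded treewidth, an optimal decomposition can be found in polynomial time. We refer to [7] for these notions. The letter $f$ in a running time denotes a computable function.

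Vectors are compared coordinatewise. We write $y\vee y'$ for the coordinatewise maximum and $y^+=y\vee0$. Put
$$\sigma(y)=\sum_d y_d,\qquad F(y)=y+\sigma(y)\mathbf 1 .$$
The map $F$ is linear and nondecreasing.

**Observation 2.1.** *For every scoring rule and for the majority rule, one can compute in polynomial time a vector $\Delta$ and nondecreasing vector-valued functions $\ell_v$, constant from $m-1$ on, such that $s$ is successful if and only if*
$$F\Big(\sum_v\ell_v(s'_v)\Big)\ge\Delta. \tag{1}$$

*Proof.* For a scoring rule, use one coordinate for each rival $d$. Let $\ell_v(e)_d$ be the number of points that $d$ loses when $c$ moves up $\min\{e,\tau_v\}$ positions in the vote of $v$. If the total loss vector is $y$, then $c$ gains $\sigma(y)$ points, so the lead of $d$ over $c$ falls by $F(y)_d$. Let $\Delta_d$ be the initial lead, plus one if $d$ wins a tie against $c$.

For majority, use a single coordinate and $\Delta=n+1$. Let $\ell_v(e)$ be $1$ if $e\ge\tau_v$ and $0$ otherwise. ∎

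## 3 Results: Classical Complexity and Approximation

We first show that, with many candidates, exact solutions are hard to find even on very simple networks. We then develop the approximation scheme and apply it to three families of networks.

### 3.1 Star forest network

Take a Set Cover instance with a nonempty universe $U$, sets $S_1,\dots,S_p$ whose union is $U$, and a bound $k\le p$. The candidates are $c$, the elements of $U$, and dummies. Ties are broken in favor of $c$.

For each $S_i$, create an undirected star with $L=|U|+1$ voters, all of whom rank $c$ second. For each $u\in S_i$, one of them ranks $u$ first. Each remaining voter of the star ranks a private dummy first. Add isolated voters until $c$ has $p$ first places and every $u\in U$ has $p+kL+1$. Use identity costs, unit weights and budget $k$.

**Theorem 3.1.** *Under plurality, the problem is NP-hard and W[2]-hard in the budget, even on undirected star forests with identity costs and unit weights. On these instances, a $(1+\varepsilon)$-approximation cannot be computed*

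- *in time $f(1/\varepsilon)N^{O(1)}$, unless $\mathrm{FPT}=\mathrm{W}[2]$;*
- *in time $f(1/\varepsilon)N^{o(1/\varepsilon)}$, unless $k$-Clique has an $f(k)n^{o(k)}$-time algorithm.*

*Proof.* Given a cover, extend it to exactly $k$ sets and bribe the centers of their stars. Then $c$ has $p+kL$ votes and each element loses a vote, so $c$ wins.

Conversely, a bribery of cost at most $k$ affects at most $k$ components. Thus $c$ ends with at most $p+kL$ votes, and she wins only if every element loses a vote. The elements ranked first in any one component lie in a single set $S_i$. Hence at most $k$ sets cover $U$.

Set Cover is NP-hard and W[2]-hard in $k$, and Clique reduces to it in polynomial time with the same parameter [7, Chapter 13]. An approximation with $\varepsilon=1/(k+1)$ decides whether $\mathrm{OPT}\le k$. ∎

### 3.2 A rounding lemma

Suppose that the network falls into independent pieces and that we have a fractional bribery for each piece. We will show that it suffices to buy one bribery in each piece and a second one in a constant number of pieces. The constant depends on neither the number of pieces nor the number of candidates.

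We need the following form of the Beck–Fiala theorem [3, 8].

**Lemma 3.1.** *Let $Z_1,\dots,Z_K$ be finite sets of rational vectors with $\|z\|_1\le R$, and let each $x_i$ be given as a convex combination of $Z_i$. In polynomial time one can find $z_i\in Z_i$ with $\|\sum_i(z_i-x_i)\|_\infty\le2R$.*

*Proof.* Assume $R>0$. Let $\Phi$ be the set of pairs $(i,z)$ whose current coefficient lies strictly between 0 and 1. All other coefficients are frozen. Call a coordinate $d$ *active* if $\sum_{(i,z)\in\Phi}|z_d|>2R$.

While $\Phi\neq\emptyset$, fewer than $|\Phi|/2$ coordinates are active. At most $|\Phi|/2$ indices $i$ occur in $\Phi$, since each occurs at least twice. Require that the coefficients of each such index sum to 1, and that each active coordinate of the total keep its original value. These are fewer than $|\Phi|$ equations, and the current coefficients satisfy them. Move to a vertex of their solution set in $[0,1]^\Phi$. At least one more coefficient becomes integral, and we repeat.

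A coordinate has error zero when it first becomes inactive. Afterwards it changes by at most $2R$. ∎

**Lemma 3.2.** *Let $Y_1,\dots,Y_K$ be finite sets of rational vectors, and let each $x_i$ be given as a convex combination of $Y_i$. In polynomial time one can find $y_i,y'_i\in Y_i$, with $y_i=y'_i$ for all but at most 48 indices, such that*
$$F\Big(\sum_i (y_i\vee y'_i)\Big)\ge F\Big(\sum_i x_i\Big).$$

*Proof.* Let $t_i\in Y_i$ maximize $\sigma$, and let $M_i=\max_{y\in Y_i}\sigma((y-t_i)^+)$. Renumber so that $M_1\ge\dots\ge M_K$.

*Removing weak vectors.* Every $y\in Y_i$ satisfies $y\le t_i+M_i\mathbf 1$. If $\sigma(y)<\sigma(t_i)-M_i$, it follows that $F(y)\le F(t_i)$. Moving the coefficient of such a $y$ to $t_i$ does not decrease $F(x_i)$. We may therefore assume that every $y$ with a positive coefficient satisfies
$$-M_i\le\sigma(y-t_i)\le0,\qquad \sigma((y-t_i)^+)\le M_i. \tag{2}$$
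By convexity, $x_i$ satisfies (2) too.

*Two vectors give a surplus.* We claim that some $y\in Y_i$ satisfies
$$F(t_i\vee y)\ge F(x_i)+\tfrac13M_i\mathbf 1. \tag{3}$$
Let $\xi$ be the largest coordinate of $x_i-t_i$, attained at $d$.

If $\xi\le\frac23M_i$, take a $y$ that attains $M_i$. Then $\sigma(t_i\vee y)=\sigma(t_i)+M_i\ge\sigma(x_i)+M_i$, and $t_i\vee y\ge x_i-\frac23M_i\mathbf 1$. This gives (3).

If $\xi>\frac23M_i$, take a $y$ with $y_d\ge(x_i)_d$. Then $\sigma(t_i\vee y)\ge\sigma(t_i)+\xi\ge\sigma(x_i)+\frac23M_i$. By (2), every other coordinate of $x_i-t_i$ is at most $M_i-\xi<\frac13M_i$. So $t_i\vee y\ge x_i-\frac13M_i\mathbf 1$, which again gives (3).

For $i\le48$, use the pair $t_i,y$ from (3). If $K\le48$, we are done. Otherwise put $M=M_{49}$. The first 48 indices then give a surplus of at least $16M$ in every coordinate.

*Rounding the rest.* Let $i>48$, let $y$ have a positive coefficient in $x_i$, and put $u=y-t_i$. By (2),
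$$\|u\|_1=2\sigma(u^+)-\sigma(u)\le3M .$$
The extended vector $(u,\sigma(u))$ therefore has 1-norm at most $4M$. Apply Lemma 3.1 to these extended vectors. It gives vectors $y_i=y'_i$ such that $E=\sum_{i>48}(y_i-x_i)$ satisfies $\|E\|_\infty\le8M$ and $|\sigma(E)|\le8M$. Hence $F(E)\ge-16M\mathbf 1$, and the surplus covers this error. ∎

### 3.3 Monotone systems

To cut a network into independent pieces, we must record the influence that crosses each cut. We do so with auxiliary variables.

**Definition 3.1.** A *monotone system* consists of:

- variables over a common domain $\Gamma\subset\mathbb N_0$ of size $q\ge2$;
- constraints $x\le g(x_1,\dots,x_r)$, where $g$ is nondecreasing and computable in polynomial time;
- for each variable $x$, a cost table $\pi_x:\Gamma\to\mathbb N_0$ and a nondecreasing payoff table $\ell_x$, whose values are nonnegative integer vectors;
- a target vector $\Delta$;
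- a rooted tree decomposition of the variables, with at most two children per node and at most $k$ variables per bag, in which the variables of each constraint share a bag.

Let $\nu$ bound the numbers of variables and of nodes, and let $I$ be the encoding length. An assignment is *valid* if it satisfies the constraints. It is *successful* if, in addition, its total payoff $y$ satisfies $F(y)\ge\Delta$.

If $a$ and $a'$ are valid, then so is $a\vee a'$, because every $g$ is nondecreasing. The constraints are thus max-closed in the sense of Jeavons and Cooper [18].

We use the usual dynamic program on a tree decomposition. Consider a rational objective and a nonnegative integer counter, each a sum of tables over the variables. For every counter value $j\le J$, the program finds a valid assignment with that value and maximum objective, if one exists. Its total time is $q^{O(k)}$ times a polynomial in $J$ and the encoding lengths.

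A state consists of a node, an assignment to its bag, and the counter total of the variables whose topmost bag lies in the subtree of that node. Each transition checks the constraints in the bag and combines compatible states of the children. The program also works when some variables have been fixed.

**Lemma 3.3.** *If a monotone system has a successful assignment, then one of cost at most $1+\varepsilon$ times the minimum can be found in time $(\nu q^k)^{O(1/\varepsilon)}I^{O(1)}$.*

*Proof.* We describe a procedure that takes a number $B>0$. It either fails or returns a successful assignment of cost at most $(1+\varepsilon)B$. It does not fail if some successful assignment $a^*$ costs at most $B$.

Put $L=\lceil49/\varepsilon\rceil$ and define rounded costs $\hat\pi_x=\lfloor\pi_xL\nu/B\rfloor$. Then $\hat\pi(a^*)\le L\nu$.

*Blocks.* Charge the rounded cost of each variable under $a^*$ to the topmost node that contains it. While the remaining tree has charge above $\nu$, mark a lowest node whose remaining subtree has charge above $\nu$, and remove that subtree. Fewer than $L$ nodes are marked. Deleting the marked nodes from the original tree leaves at most $2L$ components, each of charge at most $\nu$.

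Let $Z$ be the union of the marked bags, so that $|Z|\le kL$. Every other variable occurs in exactly one component. This divides the other variables into *blocks* $X_1,\dots,X_K$ with $K\le2L$. No constraint involves two blocks.

*Guessing.* Enumerate the marked nodes, an assignment $z$ to $Z$, and integers $B_1,\dots,B_K\in\{0,\dots,\nu\}$. There are $(\nu q^k)^{O(L)}$ guesses. Keep those for which $z$ satisfies the constraints lying inside $Z$ and
$$\hat\pi(z)+\sum_iB_i\le L\nu .$$

An *option* for block $i$ is an assignment to $X_i$ of rounded cost at most $B_i$ that, together with $z$, satisfies all constraints involving $X_i$. Any choice of one option per block extends $z$ to a valid assignment. For the guess that records the values and rounded block costs of $a^*$, one such choice gives $a^*$.

*A fractional solution.* Discard the guess if some block has no option. Represent an assignment by its 0/1 incidence vector, indexed by pairs of a variable and a value. Let $P$ be the convex hull of the assignments obtained from $z$ by choosing options. The payoff extends to a linear function $\ell$ on $P$.

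We can optimize any linear function over $P$ by running the dynamic program on each block, with the rounded cost as counter. For a 0/1 polytope, an optimization oracle yields a separation oracle. It also allows any rational point of the polytope to be written as a convex combination of polynomially many vertices. Both take oracle-polynomial time [14, Theorems 6.4.9 and 6.5.11].

The ellipsoid method therefore finds a point $p\in P$ with $F(\ell(p))\ge\Delta$, together with such a combination, whenever $p$ exists. It exists for the guess corresponding to $a^*$. The procedure fails if it exists for no guess.

*Rounding.* Restricting the combination to each block gives $\ell(p)=\ell(z)+\sum_ix_i$, where $x_i$ is a convex combination of the payoffs of known options. Fix one option for each payoff vector and apply Lemma 3.2. We obtain valid assignments $a,a'$ that extend $z$ and differ in at most 48 blocks. Return $a\vee a'$.

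This assignment is valid. Since payoffs are nondecreasing, its payoff on block $i$ is at least $y_i\vee y'_i$. It is therefore successful. Each variable takes its value from $a$ or from $a'$, so the rounded cost is at most $L\nu+48\nu$. The true cost is at most
$$\frac{B}{L\nu}\,(L\nu+48\nu+\nu)\le(1+\varepsilon)B .$$

*Choosing $B$.* First try $B=1/3$. If the procedure succeeds, its output has cost zero. Otherwise the optimum is positive. In that case maintain integers $B^-<B^+$ such that the optimum exceeds $B^-$ and the procedure succeeds for $B^+$. Start from $0$ and the largest possible total cost, and bisect until $B^+=B^-+1$. Then $B^+$ is at most the optimum. ∎

### 3.4 Bounded treewidth network

Take a rooted tree decomposition of $G$ with $O(n)$ nodes, at most two children per node, and bags $W_t$. Let $t_v$ be the topmost node that contains $v$. Place each arc at one node whose bag contains both of its ends.

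We build a monotone system over $\{0,\dots,m-1\}$. It has a variable $s_v$ for each voter and a variable $r_{v,t}$ whenever $v\in W_t$. The constraints are
$$r_{v,t}\ \le\ \mathbf 1_{t=t_v}\,s_v+\sum_{(u,v)\text{ placed at }t}\lfloor s_uw(u,v)\rfloor+\sum_{\substack{t'\text{ child of }t\\ v\in W_{t'}}}r_{v,t'} . \tag{4}$$
The variable $s_v$ has cost $\pi_v$, and the variable $e_v:=r_{v,t_v}$ has payoff $\ell_v$. All other costs and payoffs are zero.

The bag of the system at $t$ contains $s_v$ and $r_{v,t}$ for $v\in W_t$. It also contains $r_{v,t'}$ for each child $t'$ and each $v\in W_t\cap W_{t'}$. Thus $k\le4(\mathrm{tw}+1)$ and $\nu=O(n^2)$.

**Theorem 3.2.** *For every scoring rule, with arbitrary costs and weights, a $(1+\varepsilon)$-approximation can be computed in time $(n\,m^{\mathrm{tw}+1})^{O(1/\varepsilon)}N^{O(1)}$. For the majority rule, an optimal shift vector can be computed in time $m^{O(\mathrm{tw}+1)}N^{O(1)}$.*

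*Proof.* Summing (4) over the nodes that contain $v$ shows that every valid assignment has $e_v\le s'_v$. By (1), a successful assignment gives a successful shift vector of the same cost.

Conversely, given $s$, choose the variables $r_{v,t}$ from the leaves upward, each as large as (4) and the domain allow. Then $e_v=\min\{s'_v,m-1\}$, so $\ell_v(e_v)=\ell_v(s'_v)$. The two optima are therefore equal, and Lemma 3.3 applies.

For majority, the total payoff is an integer between 0 and $n$. Run the dynamic program with this payoff as counter and the negated cost as objective. ∎

By Theorem 3.1, the order $1/\varepsilon$ of the exponent cannot be improved unless $k$-Clique has an $f(k)n^{o(k)}$-time algorithm.

The approximation algorithm uses only the form (1) of the winning condition. In particular, it permits voters with $\ell_v=0$, which we need next.

### 3.5 Minor-free network

We use the following theorem of Dvořák. It is the case of 1-neighborhood overlays in [9, Corollary 5.16].

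**Lemma 3.4 ([9]).** *Fix a proper minor-closed class and a positive integer $j$. There are a constant $t$ and a polynomial-time algorithm that, given a graph $G$ in the class, returns a nonempty list of pairs $(H,\varphi)$ such that:*

1. *$H$ has treewidth at most $t$, and $\varphi$ is a homomorphism from $H$ to $G$;*
2. *each vertex $v$ of $G$ has a preimage $x_v$ in $H$ whose neighborhood is mapped onto the neighborhood of $v$;*
3. *for each $v$, the average of $|\varphi^{-1}(v)|$ over the list is at most $1+1/j$.*

**Theorem 3.3.** *On every proper minor-closed class of networks, the problem has a PTAS for all scoring rules and for the majority rule, with any number of candidates and arbitrary costs and weights.*

*Proof.* Apply Lemma 3.4 with $j=\lceil1/\varepsilon\rceil$. Turn each pair $(H,\varphi)$ into an instance of the form (1), with the same target $\Delta$:

- Every preimage of $v$ has the cost function $\pi_v$.
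- The vertex $x_v$ has payoff $\ell_v$, and the other preimages of $v$ have payoff zero.
- For each arc $(u,v)$, choose one neighbor of $x_v$ in $\varphi^{-1}(u)$ and draw an arc of weight $w(u,v)$ from it to $x_v$.

The resulting network has treewidth at most $t$.

Take an optimal vector $s$ on $G$ and give every preimage of $v$ the shift $s_v$. Then $x_v$ has effective shift $s'_v$, so this vector is successful. Its average cost over the list is at most $(1+\varepsilon)\mathrm{OPT}$.

Conversely, let $\tilde s$ be successful on one of the new networks, and put $s_v=\max_{x\in\varphi^{-1}(v)}\tilde s_x$. This costs no more than $\tilde s$, and $s'_v\ge\tilde s'_{x_v}$ for all $v$. So $s$ is successful on $G$.

Run the approximation algorithm of Theorem 3.2 on every pair and keep the cheapest result. It costs at most $(1+\varepsilon)^2\mathrm{OPT}$. Rescaling $\varepsilon$ finishes the proof. ∎

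The reduction in [16, Theorem 3.1] only adds isolated voters to a graph, and its optimum equals the domination number. Dominating Set is APX-hard on graphs of maximum degree three [1]. Hence, if $\mathrm P\ne\mathrm{NP}$, *a minor-closed class admits a PTAS for all scoring rules exactly when it is not the class of all graphs.*

### 3.6 Bounded clique-width network

A *$k$-expression* builds a digraph using $k$ labels. It may create a labelled vertex, take a disjoint union, rename a label, or add all arcs from one label to another. Cliques, cluster graphs, transitive tournaments and directed paths, which are treated separately in [16], all have such expressions with constant $k$.

**Theorem 3.4.** *Suppose that all weights are 1 and that a $k$-expression of size $n^{O(1)}$ is given. Then both statements of Theorem 3.2 hold with $k$ in place of $\mathrm{tw}+1$.*

*Proof.* If two operations create the same arc, the later one recreates every arc of the earlier one, and the earlier one can be dropped. So assume that each arc is created once.

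For each node $t$ of the expression and each label $i$, use variables $p_{t,i}$ and $r_{t,i}$. They stand for the total direct shift of that label class and for the influence that each of its members receives above $t$. For an inner node $t$, let $\lambda_t$ be its relabelling map, which is the identity unless $t$ renames a label. Impose the following constraints over $\{0,\dots,m-1\}$.

- If $t$ creates $v$ with label $i$, then $p_{t,i}\le s_v$, $p_{t,j}\le0$ for $j\ne i$, and $e_v\le s_v+r_{t,i}$.
- At an inner node, $p_{t,j}$ is at most the sum of $p_{t',i}$ over its children $t'$ and the labels $i$ with $\lambda_t(i)=j$.
- For a child $t'$ of $t$, require $r_{t',j}\le r_{t,\lambda_t(j)}$. Add $p_{t,i}$ to the right side if $t$ creates the arcs from label $i$ to label $j$.
- At the root, $r_{t,j}\le0$.

Let the bag at $t$ contain the $p$- and $r$-variables of $t$ and of its children, together with $s_v$ and $e_v$ if $t$ creates $v$. The bags have size $O(k)$.

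Every valid assignment has $e_v\le s'_v$. Given $s$, maximizing the $p$-variables upward and then the $r$-variables downward allows $e_v=\min\{s'_v,m-1\}$. The rest is as in Theorem 3.2. ∎

## 4 Results: Parameterized Algorithms

We now study the dependence on the treewidth, first for exact algorithms and then for approximation.

### 4.1 Treewidth and the number of candidates as parameters

Let
$$\Sigma=\{(s,i)\in\mathbb N_0^2: s+i\le m-1\},\qquad|\Sigma|=\binom{m+1}{2}.$$
A direct dynamic program would add up influence at join nodes, which is expensive. In the spirit of [24], we avoid this by inclusion–exclusion. For integers $a,j\ge0$, put
$$S(a,j)=\sum_{i=0}^j(-1)^{j-i}\binom ji(i+1)^a . \tag{5}$$
This counts the maps from an $a$-element set to $\{0,\dots,j\}$ whose image contains $1,\dots,j$. It is positive if $a\ge j$ and zero otherwise.

**Theorem 4.1.** *With arbitrary costs and weights, the problem can be decided in time $\binom{m+1}{2}^{\mathrm{tw}}(N+b)^{O(1)}$ under the majority rule. For each fixed $m$, the same holds under every anonymous, efficient, monotone rule, with a polynomial whose degree depends on $m$.*

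*Proof.* Replace all costs above $b$ by $b+1$. We record the vote of $v$ after an effective shift $e$ by a monomial $Y_v(e)$. For majority, $Y_v(e)$ is an indeterminate $y$ if $e\ge\tau_v$, and $1$ otherwise. For fixed $m$, take one indeterminate for each of the $m!$ orders, and let $Y_v(e)$ be that of the resulting order.

Let $a_{uv}(s_u)=\min\{m-1,\lfloor s_uw(u,v)\rfloor\}$ and $A_v(s)=\sum_{(u,v)\in A}a_{uv}(s_u)$. Define
$$P=\sum_s\ \prod_v\Big(x^{\pi_v(s_v)}\sum_{j=0}^{m-1-s_v}S(A_v(s),j)\,Y_v(s_v+j)\Big).$$
No term is negative. The monomials of $P$ are therefore exactly the products $\prod_vx^{\pi_v(s_v)}Y_v(e_v)$ with $s_v\le e_v\le\min\{s'_v,m-1\}$. By monotonicity, the answer is yes if and only if some monomial has $x$-degree at most $b$ and describes an outcome in which $c$ wins.

Substituting (5) gives
$$P=\sum_{(s_v,i_v)_v\in\Sigma^V}\ \prod_v\phi_v(s_v,i_v)\prod_{(u,v)\in A}(i_v+1)^{a_{uv}(s_u)},$$
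where
$$\phi_v(s,i)=x^{\pi_v(s)}\sum_{j=i}^{m-1-s}(-1)^{j-i}\binom jiY_v(s+j).$$
Each factor now depends on one voter or on the two ends of an arc.

Use a nice tree decomposition whose leaf bags and root bag are empty. At each node, store a polynomial for every assignment of states in $\Sigma$ to the bag. It is the sum, over the states of the voters forgotten so far, of the product of all factors that involve a forgotten voter.

- *Leaf.* Store 1.
- *Introduce node.* Copy the corresponding entry of the child.
- *Forget node for $v$.* Multiply the child's entry by $\phi_v$ and by the factors of the arcs between $v$ and the remaining bag. Then sum over the state of $v$.
- *Join node.* Multiply the two entries with the same assignment.

Each factor is included exactly once, so the root stores $P$. A node takes $|\Sigma|^{\mathrm{tw}+1}N^{O(1)}$ operations on polynomials. These polynomials have degree at most $n(b+1)$ in $x$, degree at most $n$ in the other indeterminates, and coefficients of polynomial bit length. ∎

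For identity costs we may assume $b\le n(m-1)$. This gives the following improvement of [16, Theorem 4.1].

**Corollary 4.1.** *For two candidates and identity costs, the problem under the majority rule or any scoring rule can be solved in time $3^{\mathrm{tw}}N^{O(1)}$, even on directed networks with arbitrary weights.*

### 4.2 Treewidth alone as a parameter

In this subsection all weights are 1 and the costs are linear. We first show that a small relative shortfall in the effective shifts is cheap to repair. The proof is the standard analysis of the greedy multicover algorithm [23]. Let $H_n=1+\frac12+\dots+\frac1n$.

**Lemma 4.1.** *Let $s$ be a shift vector and let $\eta>0$. Suppose that integers $e_v\le m-1$ satisfy $e_v\le(1+\eta)s'_v$. In polynomial time one can find a shift vector that gives each $v$ an effective shift of at least $e_v$ and costs at most $1+\eta H_n$ times as much as $s$.*

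*Proof.* Give $v$ the demand $d_v=\max\{0,e_v-s'_v\}$, so that $d_v\le\eta s'_v$. Let $R(u)$ consist of $u$ and her out-neighbors, and let $U$ be the set of voters whose demand is not yet met.

While $U\ne\emptyset$, add one unit of shift to a voter $u$ that minimizes $\beta_u/|R(u)\cap U|$ among those with $R(u)\cap U\neq\emptyset$. Charge this price to every member of $R(u)\cap U$. There are at most $nm$ steps, and the prices never decrease.

Let $p_v$ be the last price charged to $v$, or 0 if there is none. When the $j$-th last member of $R(u)$ leaves $U$, the price is at most $\beta_u/j$. Hence $\sum_{v\in R(u)}p_v\le H_n\beta_u$. The added cost is at most
$$\sum_vd_vp_v\le\eta\sum_vs'_vp_v=\eta\sum_us_u\sum_{v\in R(u)}p_v\le\eta H_n\sum_u\beta_us_u .$$
Finally, cap each shift at $m-1$. A capped voter $u$ still supplies $m-1\ge e_v$ to every $v\in R(u)$. ∎

**Theorem 4.2.** *For unit weights, linear costs and any number of candidates, a $(1+\varepsilon)$-approximation can be computed in time $f(\mathrm{tw},\varepsilon)\,n^{O(1/\varepsilon)}N^{O(1)}$ under every scoring rule, and in time $f(\mathrm{tw},\varepsilon)N^{O(1)}$ under the majority rule.*

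*Proof.* By [4], the tree decomposition can be transformed in polynomial time into a rooted binary one of width at most $3\mathrm{tw}+2$, with at most $h=O(\log(n+1))$ nodes on each root-to-leaf path. Build the system of Section 3.4 on this decomposition; it has $\nu=n^{O(1)}$. Put $\eta=\varepsilon/H_n$ and $\delta=\eta/(2h)$, so that $(1+\delta)^h\le1+\eta$.

Modify the system in two ways. Multiply the right side of (4) by $1+\delta$. Restrict the domain to the set $\Gamma$ consisting of $0$, $m-1$, and the numbers $\lfloor(1+\delta)^i\rfloor\le m-1$ for integers $i\ge0$. Then $q=O(\varepsilon^{-1}\log^3N)$.

Rounding an integer in $\{0,\dots,m-1\}$ up to $\Gamma$ multiplies it by at most $1+\delta$. Round up an optimal assignment of the original system. Each left side of (4) grows by a factor of at most $1+\delta$, and no right side or payoff decreases. Since costs are linear, the modified system has a successful assignment of cost at most $(1+\delta)\mathrm{OPT}$.

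Solve the modified system by Lemma 3.3, or exactly by the dynamic program in the case of majority. Induction along the tree gives $e_v\le(1+\delta)^hs'_v\le(1+\eta)s'_v$. Lemma 4.1 then produces a successful shift vector of cost at most $(1+\varepsilon)^3\mathrm{OPT}$, and we rescale $\varepsilon$.

For the running time, use $(\ln N)^a\le a!\,N$ for integers $a\ge1$. It implies $q^{O((\mathrm{tw}+1)/\varepsilon)}\le f(\mathrm{tw},\varepsilon)N$. ∎

### 4.3 Parameterized Hardness

We first show that the treewidth theorem of [16] does not extend to an exact FPT algorithm for unboundedly many candidates, even under majority, unless $\mathrm{FPT}=\mathrm{W}[1]$. Under this rule only the threshold of a voter matters, so we specify preferences by thresholds.

**Theorem 4.3.** *Under the majority rule, the problem is W[1]-hard parameterized by pathwidth, even on directed networks with unit weights and identity costs.*

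*Proof.* Bin Packing with numbers in unary is W[1]-hard in the number $k$ of bins [17]. Let $K$ be the capacity. After adding unit items, we may assume that the sizes sum to $kK$. Put $m=K+1$ and $b=kK$.

An item of size $a$ becomes a chain of $a$ layers. Layer $l$ has *selectors* $u_{l,1},\dots,u_{l,k}$ of threshold 0. Add the following voters.

1. For each layer, add $b+1$ voters of threshold 1 whose in-neighbors are the selectors of that layer.
2. For consecutive layers $l,l'$ of a chain and each bin $j$, add a voter of threshold 1. Her in-neighbors are $u_{l',j}$ and all $u_{l,j'}$ with $j'\ne j$.
3. For each bin $j$, add a voter of threshold $K$ whose in-neighbors are all the selectors $u_{l,j}$.

If there are now $n_0$ voters, add $n_0-1$ isolated voters of threshold 1. Then $c$ needs $n_0$ supporters. The pathwidth is at most $3k$: a bag holds the bin voters, at most two consecutive layers, and one further voter.

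Given a packing, give shift 1 to $u_{l,j}$ whenever the item of layer $l$ lies in bin $j$. All of the first $n_0$ voters then support $c$.

Conversely, take a successful vector of cost at most $b$. If some layer had no bribed selector, its voters of type 1 and the isolated voters would support $c$ only when bribed directly. There would then be at most $n_0-(b+1)+b<n_0$ supporters.

As there are $b$ layers, each has exactly one selector with shift 1, and nobody else is bribed. So all of the first $n_0$ voters must support $c$. Type 2 forces the layers of an item to select the same bin. Type 3 forces every bin to have load at least $K$, and hence exactly $K$. ∎

The *Primal Pathwidth SETH* (pw-SETH) of Lampis [20] concerns 3-SAT formulas $\psi$ given with a path decomposition of width $p$ of their primal graph. It states that, for every $\varepsilon>0$, satisfiability cannot be decided in time $(2-\varepsilon)^p|\psi|^{O(1)}$.

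**Theorem 4.4.** *Assume the pw-SETH. For every fixed $m\ge2$ and $0<\varepsilon<1$, the problem under the majority rule cannot be solved in time $\big(\binom{m+1}{2}-\varepsilon\big)^{\mathrm{pw}}(N+b)^{O(1)}$, where $\mathrm{pw}$ is the width of a given path decomposition. This holds on directed networks with unit weights and linear costs.*

*Proof.* Put $\mu=m-1$ and $Q=|\Sigma|$, and write $Q-\varepsilon=Q^\theta$ with $\theta<1$. Choose a constant $\rho$ so large that $\gamma=\lfloor\rho\log_2Q\rfloor$ satisfies $\theta\rho\log_2Q<\gamma$. Following the grouping idea of [22], fix an injective encoding of $\gamma$ bits by $\rho$ symbols of $\Sigma$.

*From a formula to gates and wires.* Assign the variables of $\psi$ to $p+1$ one-bit registers, so that variables sharing a bag get different registers. Scanning the decomposition gives a sequence of steps. When a variable is introduced, a step overwrites its register with an arbitrary bit. Each clause is tested by one step, at a bag that contains its variables. The formula is satisfiable if and only if some execution passes every test.

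Divide the registers into $\lceil(p+1)/\gamma\rceil$ groups of size at most $\gamma$. Make one *gate* for each step. For each group, join every two consecutive gates that access it by $\rho$ *wires*.

A labelling by $\Sigma$ of the wires at a gate is *permitted* if it agrees with some legal execution of that step. That is, the incoming wires encode the contents of their groups before the step, and the outgoing wires encode the contents after it. Each gate has at most $6\rho$ wires and a constant number of permitted labellings. We may assume that no clause is empty, so each gate has at least one. The formula is satisfiable exactly when some labelling of all wires is permitted at every gate.

*The election.* Let there be $T$ gates and $E$ wires. Put $W=3\mu E+1$ and $b=\mu TW+3\mu E$. Suppose that a permitted labelling $o$ of a gate gives the label $(s,i)$ to a wire $x$. Set $s_{o,x}=s$. Set $h_{o,x}=i$ if the gate is the earlier end of $x$, and $h_{o,x}=\mu-s-i$ if it is the later end.

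Each wire $x$ has a voter $v_x$ with threshold $\mu$ and cost coefficient 3.

Each gate $g$ has a *selector* $u_{g,o,j}$ of threshold 0 for every permitted $o$ and every $j\in\{1,\dots,\mu\}$. For each wire $x$ at $g$, this selector has an arc to $v_x$ if $j\le h_{o,x}$. Its cost coefficient is $W$ if $j>1$, and
$$W+\sum_{x\text{ at }g}(\mu-s_{o,x}+h_{o,x})\qquad\text{if }j=1 .$$

Each gate $g$ also has the following *testers*, with cost coefficient $b+1$.

1. For each $j$, there is a tester of threshold 1 whose in-neighbors are the selectors $u_{g,o,j}$ for all $o$.
2. For each $o$ and each $j>1$, there is a tester of threshold 1 whose in-neighbors are $u_{g,o,j}$ and all $u_{g,o',1}$ with $o'\ne o$.
3. For each $o$ and each wire $x$ at $g$, there is a tester of threshold $s_{o,x}$ whose in-neighbors are $v_x$ and all $u_{g,o',j}$ with $o'\ne o$ and $1\le j\le\mu$.

If there are now $n_0$ voters, add $n_0-1$ isolated voters with threshold 1 and cost coefficient $b+1$. Within the budget, $c$ wins exactly when all of the first $n_0$ voters reach their thresholds.

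$(\Rightarrow)$ Take a labelling of all wires whose restriction $o_g$ to each gate $g$ is permitted. Give shift 1 to every $u_{g,o_g,j}$, and give shift $s$ to $v_x$ if $x$ has label $(s,i)$. Then $v_x$ has effective shift $s+i+(\mu-s-i)=\mu$.

Every tester of type 1 or 2 has a bribed in-neighbor. A tester of type 3 receives $s_{o,x}$ from $v_x$ if $o=o_g$, and receives $\mu$ from the selectors otherwise. Beyond the base cost $\mu TW$, each wire contributes
$$3s+(\mu-s+i)+(2\mu-2s-i)=3\mu .$$
The total cost is $b$.

$(\Leftarrow)$ Take a successful vector within the budget. Since $b<(\mu T+1)W$, the testers of type 1 force exactly one unit of shift on the selectors for each pair $(g,j)$. The testers of type 2 force the bribed selectors of a gate to belong to a single labelling $o_g$.

Consider a wire $x$. Let $(s_1,i_1)$ and $(s_2,i_2)$ be its labels at the earlier and the later gate, and let $t$ be the direct shift of $v_x$. Put $h_1=i_1$ and $h_2=\mu-s_2-i_2$. The testers of type 3 give $t\ge s_1$ and $t\ge s_2$. The threshold of $v_x$ gives $t+h_1+h_2\ge\mu$. The wire contributes the cost
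$$3t+(\mu-s_1+h_1)+(\mu-s_2+h_2)=3\mu+(t-s_1)+(t-s_2)+(t+h_1+h_2-\mu).$$
This is at least $3\mu$, and only $3\mu E$ is available for all wires together. Equality therefore holds for every wire. It gives $s_1=s_2=t$ and $i_1=i_2$, so the labellings $o_g$ agree on all wires.

*The width.* For each gate, form a bag containing its selectors, its testers, and the voters of the wires that end at it or pass over it. Give each isolated voter her own bag. This path decomposition has width at most $\rho p/\gamma+O(1)$. Both $N$ and $b$ are polynomial in the size of the 3-SAT instance. The supposed algorithm would therefore decide $\psi$ in time
$$2^{(\theta\rho\log_2Q/\gamma)\,p}\,|\psi|^{O(1)} .$$
The coefficient of $p$ is a constant below 1, which contradicts the pw-SETH. ∎

## 5 Conclusion

Shift bribery over a social network can be approximated arbitrarily well under every scoring rule whenever the network excludes a fixed minor. For exact computation under the majority rule, the best base for the treewidth is $\binom{m+1}{2}$, assuming the pw-SETH.

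Several questions remain. We do not know whether Theorem 4.2 extends to arbitrary costs and weights, or whether Theorem 4.4 holds for all $m$ on undirected networks with identity costs. It would also be interesting to extend Theorem 3.3 to all subgraph-closed classes with strongly sublinear separators.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237, 2000.

[2] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41, 1994.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[4] H. L. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing* 27, 1998.

[5] H. Chu and B. Lin. FPT approximation using treewidth: capacitated vertex cover, target set selection and vector dominating set. arXiv:2312.11944.

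[6] F. Corò, E. Cruciani, G. D'Angelo and S. Ponziani. Exploiting social influence to control elections based on scoring rules. *IJCAI*, 2019.

[7] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[8] B. Doerr and A. Srivastav. Multicolour discrepancies. *Combinatorics, Probability and Computing* 12, 2003.

[9] Z. Dvořák. Thin graph classes and polynomial-time approximation schemes. *SODA*, 2018. Numbering as in arXiv:1704.00125.

[10] E. Elkind and P. Faliszewski. Approximation algorithms for campaign management. *WINE*, 2010.

[11] E. Elkind, P. Faliszewski and A. Slinko. Swap bribery. *SAGT*, 2009.

[12] P. Faliszewski, P. Manurangsi and K. Sornat. Approximation and hardness of Shift-Bribery. *Artificial Intelligence* 298, 2021.

[13] J. Greilhuber and D. Marx. The price of being partial: complexity of partial generalized dominating set on bounded-treewidth graphs. arXiv:2506.01645.

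[14] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] S. Haddadan, C. Xin and J. Gao. Coalitional rank manipulation under linear social influence: complexity and approximation. arXiv:2612.04355.

[16] A. Hota, S. Bandopadhyay and P. Dey. Shift bribery over social networks. arXiv:2510.21200.

[17] K. Jansen, S. Kratsch, D. Marx and I. Schlotter. Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences* 79, 2013.

[18] P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence* 79, 1995.

[19] M. Lampis. Parameterized approximation schemes using graph widths. *ICALP*, 2014.

[20] M. Lampis. The Primal Pathwidth SETH. *SODA*, 2025. arXiv:2403.07239.

[21] M. Lampis and M. Vasilakis. The Primal Pathwidth ETH. arXiv:2612.30809.

[22] D. Lokshtanov, D. Marx and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms* 14, 2018.

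[23] S. Rajagopalan and V. V. Vazirani. Primal-dual RNC approximation algorithms for set cover and covering integer programs. *SIAM Journal on Computing* 28, 1998.

[24] J. M. M. van Rooij, H. L. Bodlaender and P. Rossmanith. Dynamic programming on tree decompositions using generalised fast subset convolution. *ESA*, 2009.

[25] B. Wilder and Y. Vorobeychik. Controlling elections through social influence. *AAMAS*, 2018.
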